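# THE ALIASING FLOOR OF CHAOS: SHARP LIMITS ON DERIVATIVE TARGETS FOR INTEGRATION-FREE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Integration-free methods learn a vector field by regressing on derivatives estimated with splines or Fourier series. We ask how accurate these targets can be when the linear differentiation rule is the best one for the system at hand. On a periodic orbit the error can be made arbitrarily small at almost every fixed sampling step. We prove that chaos rules this out. For every real-analytic flow and every compactly supported ergodic SRB measure with top Lyapunov exponent $\lambda>0$, any rule with step $\Delta$ has mean squared error at least $\exp(-(\pi^2/\lambda+o(1))\Delta^{-1}\log\Delta^{-1})$. On logarithmic average over $\Delta$, the factor $\log\Delta^{-1}$ can be dropped. The constant $\pi^2$ is optimal in both statements, and both extend to ergodic measures of positive entropy. They follow from a sharp bound on the logarithmic integral of the power spectrum, which also shows that the spectrum cannot decay at an exponential rate above $\pi/\lambda$.

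## 1 INTRODUCTION

Consider an autonomous system

$$\dot x(t)=f(x(t)),\qquad x(t)\in\mathbb R^d, \tag{1}$$

observed at times $j\Delta$. One can learn $f$ without a solver by estimating the velocity at each sample and regressing it on the state. FNODE obtains these targets by Fourier differentiation (Li et al., 2024). NADE uses cubic splines, and its authors report much smaller errors, notably on the Lorenz system (Anonymous, 2027). They explain the difference by endpoint effects and by sharp local features of the trajectory.

Endpoint effects disappear on long records, and a spline can be given a higher degree. One could even design the rule for the particular attractor. This raises a question: *does chaos itself limit the accuracy of derivative targets, and by how much?*

A limit is not obvious. The data are noise-free and analytic in time, and the rule may use arbitrarily many past and future samples. Moreover, the error of a linear rule depends only on the power spectrum, which does not determine whether a signal is chaotic.

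### 1.1 Approach and contributions

We argue through prediction. An accurate differentiation rule forces the power spectrum to be small outside a set of limited length. A small spectrum lets us forecast the signal far ahead by a linear combination of its past, with controlled weights. Along an unstable manifold, such a forecast is close to a polynomial of controlled degree. Polynomials have too few sign patterns to reproduce the entropy of the flow for long.

Our contributions are:

1. two lower bounds on the error of every linear differentiation rule, valid for each analytic flow of positive entropy, without uniform hyperbolicity or mixing;
2. analytic attractors showing that the constants in both bounds are optimal;
3. a sharp inequality between the power spectrum of a flow and its entropy per unstable dimension.

Section 2 reviews earlier work, and Section 3 defines the error. Section 4 states the results, Section 5 applies them to benchmark systems, and Section 6 discusses their scope. The proofs are in Appendices A and B.

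## 2 Background and Related Work

**Derivative targets.** Regression on spline derivatives goes back at least to Varah (1982). Anonymous (2027) proves parametric consistency on a fixed time interval, and Keller & Du (2021) analyze multistep rules. Fourier differentiation is exponentially accurate for analytic periodic functions (Tadmor, 1986). Impossibility results such as that of Platte et al. (2011) concern the worst function in a class. Our bounds hold for each chaotic system separately, even when the rule is tuned to it.

**Spectra of chaotic signals.** Frisch & Morf (1981) related exponential spectral tails to singularities in complex time. Sigeti (1995) gave numerical evidence linking the decay rate to the positive Lyapunov exponents.

**Operator growth.** The closest earlier bound is due to Parker et al. (2019). For a spectrum decaying like $e^{-\tau|\omega|}$, put $\alpha=\pi/(2\tau)$, and let $\lambda_L$ be the growth rate of the mean squared sensitivity to initial conditions. For classical systems they conjecture $\lambda_L\le2\alpha$. For classical spins they derive the weaker bound $\lambda_L\le 4\alpha$, assuming linear growth of the Lanczos coefficients and an associated growth law that they do not prove. The weaker bound corresponds to $\tau\lambda\le\pi$, so the constant in Corollary 4.4 was anticipated there. We prove that inequality without those hypotheses and for dissipative systems, and show that it is sharp among analytic flows. Theorem 4.3 is stronger, since it assumes no shape for the spectrum. The application to differentiation needs this.

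**Wider related work.** Logarithmic integrals govern linear prediction in the theory of Szegő, Kolmogorov and Krein (Dym & McKean, 1976). Borichev et al. (2018) constrain the spectra of finite-valued stationary processes. Bounding entropy by polynomial degree follows an idea of Gromov and Yomdin (Yomdin, 1987). Comparing the length of a spectrum with the sampling rate follows Landau (1967). Our extremal examples use the double-exponential profiles familiar from quadrature (Sugihara, 1997).

## 3 Derivative Targets as Linear Filters

Let $\phi_t$ be the flow of (1), and let $\mu$ be an ergodic invariant probability measure. Norms of observables are taken in $L^2(\mu)$. For an observable $u$ with values in $\mathbb R^q$, write $u_t=u\circ\phi_t$ and $\dot u=Du\,f$. The case used for learning is $u(x)=x$, where $\dot u=f$.

### 3.1 The Best Linear Rule

The smallest mean squared error at step $\Delta$ is

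$$\mathcal E(\Delta)=\inf_{(c_j)}\Big\|\sum_{j\in\mathbb Z}c_j\,u_{j\Delta}-\dot u\Big\|^2, \tag{2}$$

where $(c_j)$ ranges over finitely supported real sequences. The weights may depend on $f$, $\mu$ and $\Delta$. The infimum is unchanged if we allow $L^2$ limits of such sums. It therefore covers finite differences, interpolating and smoothing splines, and Fourier differentiation on a two-sided infinite record.

Each target in (2) is a function of the current state. A regression that fits its targets exactly thus has vector-field error at least $\mathcal E(\Delta)/d$, in the normalization of NADE's metric $\mathrm{MSE}_{\rm vec}$.

### 3.2 Spectral Form of the Error

Define the spectral measure $\nu$ by $\langle u_t,u\rangle=\int e^{i\omega t}\,d\nu(\omega)$. Let $S$ be the density of its absolutely continuous part, and let $\Omega=\pi/\Delta$. The error of a rule is

$$\int|\sigma(\omega)-i\omega|^2\,d\nu(\omega),\qquad \sigma(\omega)=\sum_jc_je^{ij\Delta\omega}. \tag{3}$$

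The symbol $\sigma$ has period $2\Omega$. Fourier differentiation corresponds to $\sigma(\omega)=i\omega$ for $|\omega|<\Omega$, with $\sigma(\Omega)=0$.

### 3.3 The Rate of Chaos

Let $\lambda_1>\lambda_2>\cdots$ be the distinct Lyapunov exponents. For $\lambda_i>0$, let $W^i$ be the unstable foliation of the exponents $\lambda_1,\dots,\lambda_i$. Let $m_i$ be its dimension and $h_i$ the entropy along it per unit time (Ledrappier & Young, 1985). Set

$$\kappa=\max_i h_i/m_i. \tag{4}$$

Then $\kappa\ge h_\mu/d_u$, where $h_\mu$ is the Kolmogorov–Sinai entropy and $d_u$ counts the positive exponents with multiplicity. A Sinai–Ruelle–Bowen (SRB) measure is one for which $h_\mu$ equals the sum of these exponents. For such a measure, $\kappa=\lambda_1$.

## 4 Theoretical Analysis

Assumption A.1 requires analyticity, compact support, positive entropy, and that the signal $(u_t)$ determine the state. The last condition is automatic for $u(x)=x$.

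**Theorem 4.1 (Aliasing floor).** *Under Assumption A.1, $\mathcal E(\Delta)>0$ for every $\Delta>0$. As $\Delta\to0$,*

$$\log\frac1{\mathcal E(\Delta)}\le\Big(\frac{\pi^2}{\kappa}+o(1)\Big)\frac1\Delta\log\frac1\Delta, \tag{5}$$

$$\int_\Delta^1\log\frac1{\mathcal E(s)}\,ds\le\Big(\frac{\pi^2}{\kappa}+o(1)\Big)\log\frac1\Delta. \tag{6}$$

*In particular, $\mathcal E(\Delta)\ge\exp(-(\pi^2/\kappa+o(1))/\Delta)$ along a sequence of steps tending to zero.*

Inequality (6) says that $\Delta\log(1/\mathcal E(\Delta))$ is at most $\pi^2/\kappa$ on logarithmic average. Individual steps can do better, and (5) gives the largest possible gain.

**Theorem 4.2 (Attainment and optimality).**

*(a) Suppose $\int e^{\tau|\omega|}d\nu<\infty$ for all $\tau<\tau_0$. Then Fourier differentiation, and interpolating splines of odd degree $p\ge\max\{3,\pi\tau_0/(2\Delta)\}$, have error at most $\exp(-(\pi\tau_0-o(1))/\Delta)$.*

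*(b) There is an analytic flow with a hyperbolic attractor and an SRB measure such that (a) holds for $u(x)=x$ with $\tau_0=\pi/\lambda_1$. For this flow, (6) is an equality.*

*(c) For each $\eta>0$ there is an analytic flow with a hyperbolic attractor and an SRB measure such that, for $u(x)=x$ and along a sequence $\Delta\to0$,*

$$\log\frac1{\mathcal E(\Delta)}\ge(1-\eta)\frac{\pi^2}{\lambda_1\Delta}\log\frac1\Delta.$$

Under Assumption A.1, $t\mapsto u_t$ is bounded and holomorphic in a strip, so (a) always applies with some $\tau_0>0$.

Theorem 4.1 rests on the following inequality. Write $\log^-x=\max\{0,-\log x\}$ and

$$A(\epsilon)=\frac1{2\pi}\int_{\mathbb R}\frac{\log^-(S(\omega)+\epsilon)}{1+\omega^2}\,d\omega. \tag{7}$$

**Theorem 4.3 (Spectral inequality).** *Under Assumption A.1, $\log S$ is locally integrable, and*

$$A(\epsilon)\le\Big(\frac1\kappa+o(1)\Big)\log\log\frac1\epsilon\qquad(\epsilon\to0). \tag{8}$$

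**Corollary 4.4.** *Under Assumption A.1, if $S(\omega)\le Ce^{-\tau|\omega|}$ for all large $|\omega|$, then $\tau\kappa\le\pi$.*

The flow in Theorem 4.2(b) shows that the constants here are optimal too. The rate $\kappa$ is unchanged by analytic changes of coordinates, so no such change can evade these bounds.

## 5 Examples

### 5.1 Periodic Systems

Let $\mu$ be carried by a Van der Pol or Lotka–Volterra orbit of period $P$. Then $\nu$ is supported on $(2\pi/P)\mathbb Z$. If $\Delta/P$ is irrational, these frequencies are distinct modulo $2\Omega$, so $i\omega$ agrees $\nu$-almost everywhere with a $2\Omega$-periodic function. Trigonometric polynomials are dense in $L^2$ of any finite measure on the circle. Hence $\mathcal E(\Delta)=0$, however coarse the sampling.

### 5.2 Chaotic Dynamics

The classical Lorenz attractor carries an ergodic SRB measure with one positive exponent (Tucker, 2002; Araújo et al., 2009). Numerically $\lambda_1\approx0.906$. Theorem 4.1 therefore gives a positive floor at every step, with $\pi^2/\kappa\approx10.9$. Corollary 4.4 bounds the spectral decay rate by $\pi/\lambda_1\approx3.47$ in every analytic coordinate system.

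## 6 Discussion and Limitations

Positive entropy limits linear derivative estimation, and for SRB measures the best universal limit depends only on the top Lyapunov exponent. Splines whose degree grows like $1/\Delta$ attain the averaged limit on an extremal attractor. The total entropy cannot replace $\kappa$ in these bounds (Remark B.2).

**Limitations.** The estimates are asymptotic, and our error terms are not effective. At NADE's step $\Delta=0.01$, the leading term for Lorenz is far below machine precision, so it does not explain the errors reported there. The constants are optimal over the class of analytic flows and need not be attained by a given system. In Theorem 4.2(c), the dimension grows as $\eta\to0$. We treat regular sampling and scalar weights, and do not cover rules that mix coordinates. Finally, the floor concerns the targets: a well-chosen restricted model can be more accurate than the targets it is trained on.

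## A Mathematical Proofs

**Assumption A.1.**

1. **Analyticity.** The maps $f$ and $u$ are real-analytic on an open set $U\subset\mathbb R^d$.
2. **Chaos.** The ergodic invariant probability measure $\mu$ has compact support in $U$, and $h_\mu>0$.
3. **Observability.** The functions $u_t$, $t\in\mathbb R$, generate the Borel $\sigma$-algebra modulo $\mu$.

We use three published results.

**Entropy along leaves** (Ledrappier & Young, 1985). Cut $f$ off away from the support of $\mu$, so that it defines a smooth flow on a large torus. Fix $b>0$ with $\phi_b$ ergodic; all but countably many $b$ qualify. For $\lambda_i>0$ and almost every $x$, the set

$$W^i(x)=\{y:\limsup_{t\to\infty}t^{-1}\log \operatorname{dist}(\phi_{-t}y,\phi_{-t}x)\le-\lambda_i\}$$

is an immersed manifold of dimension $m_i$. There is a measurable partition $\xi$, with atoms contained in these leaves, such that $\phi_{-b}\xi$ refines $\xi$ and $H(\phi_{-b}\xi\mid\xi)=bh_i$. Moreover, $h_i=\sum_{j\le i}\lambda_j\gamma_j$ with $0\le\gamma_j\le m_j-m_{j-1}$, and the last $h_i$ equals $h_\mu$. This gives the properties of $\kappa$ stated in Section 3.3.

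From now on, fix $i$ attaining (4), and write $W=W^i$ and $m=m_i$. Thus

$$H(\phi_{-b}\xi\mid\xi)=bm\kappa>0. \tag{9}$$

Also fix $a$ with $\max\{\lambda_{i+1},0\}<a<\lambda_i$.

**Sign patterns** (Warren, 1968; Pollack & Roy, 1993). A family of $n$ real polynomials of degree at most $N$ on $\mathbb R^m$ takes at most $(C_mnN)^m$ sign patterns in $\{-,0,+\}^n$.

**Hardy spaces** (Duren, 1970). Let $F\not\equiv0$ be holomorphic on a half-plane or a rectangle, and suppose $|F|$ has a harmonic majorant. Then the boundary values of $\log|F|$ are integrable for harmonic measure, and $\log|F|$ is at most their Poisson integral.

### A.1 Analytic Charts on Unstable Leaves

**Lemma A.2.** *For almost every $x$ there are a constant $C$ and a chart $\gamma:[-1,1]^m\to W(x)$ onto a neighbourhood of $x$ in its leaf with the following property. For all $t\ge0$, the function $u_{-t}\circ\gamma-u_{-t}(x)$ extends holomorphically to the polydisc of radius $4$ in $\mathbb C^m$, with modulus at most $Ce^{-at}$.*

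*Proof.* We run the usual proof of the stable manifold theorem (see Ruelle, 1979) over $\mathbb C$. For $0\le t\le1$, the maps $\phi_{-t}$ and $u_{-t}$ are holomorphic and uniformly bounded on a complex neighbourhood of the support of $\mu$. Put $x_n=\phi_{-n}x$ and $D_{n,k}=D\phi_{k-n}(x_k)$. Write

$$\phi_{-1}(x_k+z)=x_{k+1}+D_{k+1,k}z+R_k(z),$$

so that $R_k(0)=0$ and $\|DR_k(z)\|\le C|z|$.

Let $\Pi_k$ be the Oseledets projection at $x_k$ onto the directions with exponents at least $\lambda_i$. By Lyapunov regularity, $Ce^{ak/2-a(n-k)}$ bounds $\|D_{n,k}\Pi_k\|$ for $n\ge k\ge0$, and bounds $\|D_{n,k}(I-\Pi_k)\|$ for $0\le n\le k$. Hence, for small $v$ in the complexified range of $\Pi_0$, the right side of

$$z_n=D_{n,0}v+\sum_{0\le k<n}D_{n,k+1}\Pi_{k+1}R_k(z_k)-\sum_{k\ge n}D_{n,k+1}(I-\Pi_{k+1})R_k(z_k)$$

is a contraction of a small ball in the norm $\sup_{n\ge0}e^{an}|z_n|$.

The fixed point is holomorphic in $v$, and $(x_n+z_n)$ is an orbit of $\phi_{-1}$. For real $v$, the map $v\mapsto x+z_0(v)$ is the standard parametrization of the local leaf. Rescaling $v$ and composing with $u_{-t}$, $0\le t\le1$, proves the lemma. □

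### A.2 Correlations and Their Transforms

For $v\in L^2(\mu;\mathbb R^q)$, put $c(t)=\langle u_t,v\rangle$. The spectral theorem gives $c(t)=\int e^{i\omega t}\varphi\,d\nu$ with $\|\varphi\|_{L^2(\nu)}\le\|v\|$. If $c\in L^2(-\infty,0)$, define

$$\psi(\omega)=\frac1{2\pi}\int_{-\infty}^0c(t)e^{-i\omega t}dt,\qquad F(z)=\frac1{2\pi}\int_0^\infty c(t)e^{-izt}dt\quad(\operatorname{Im}z<0).$$

Let $P_y(\omega)=y/(\pi(\omega^2+y^2))$, whose Fourier transform is $e^{-y|t|}$. Comparing Fourier transforms gives

$$F(\omega-iy)=\big(P_y*(\varphi\nu-\psi)\big)(\omega). \tag{10}$$

So $|F|$ has a harmonic majorant. By Fatou's theorem, $F$ has boundary values $\varphi S-\psi$ almost everywhere.

**Lemma A.3.** *The function $\log S$ is locally integrable.*

*Proof.* Let $X,X'$ have law $\mu$, lie in the same atom of $\xi$, and be independent given that atom. Put $Y_t=u_t(X)-u_t(X')$. By (9), $X\ne X'$ with positive probability. By observability, some $Y_{t_*}$ is nonzero with positive probability.

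The two points share a leaf, so $Z=\sup_{t\ge0}e^{at}|Y_{-t}|$ is almost surely finite. Choose $C$ so that $V=Y_{t_*}\mathbf 1_{Z\le C}$ is not almost surely zero. Set

$$v(x)=\mathbb E[V\mid X=x]-\mathbb E[V\mid X'=x].$$

Then $c(t)=\mathbb E[Y_t\cdot V]$. Thus $c(t_*)>0$, and $c(t)=O(e^{at})$ as $t\to-\infty$.

It follows that $\psi$ extends holomorphically to $\operatorname{Im}z>-a$. For $0<y<a$, the function $(F+\psi)(\cdot-iy)$ is the Fourier transform of $c(t)e^{-yt}/2\pi$, so $F+\psi\not\equiv0$. Its boundary values on $\mathbb R$ are $\varphi S$. The Hardy space result, applied on rectangles of depth $a/2$ below the real axis, shows that $\log|\varphi S|$ is locally integrable. Finally,

$$2\log|\varphi S|-|\varphi|^2S\le\log S\le S,$$

and both bounds are locally integrable. □

### A.3 A Small Spectrum Gives a Long Forecast

For real $k\in C_c(0,\infty)$, define the linear forecast $Q_k=\int_0^\infty k(t)u_{-t}\,dt$.

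**Lemma A.4.** *Suppose $A(\epsilon)\to\infty$ as $\epsilon\to0$, and let $\delta,\eta\in(0,1)$. For all small $\epsilon$, with $T=(1-\eta)A(\epsilon)$, there is a $k$ such that $\|u_T-Q_k\|\le\delta$ and $\|k\|_2\le\epsilon^{-1/2}$.*

*Proof.* Work in $L^2(\mu;\mathbb R^q)\oplus L^2(0,\infty)$. It suffices to show that $(u_T,0)$ is within $\delta/2$ of the subspace $\{(Q_k,\sqrt\epsilon\,k)\}$. This distance is the supremum of $c(T)=\langle u_T,v\rangle$ over unit vectors $(v,w)$ orthogonal to the subspace.

Orthogonality means that $c(-t)=-\sqrt\epsilon\,w(t)$ for almost every $t>0$. In the notation of Section A.2, we get $\|\psi\|_2^2\le\epsilon$ and $\|\varphi\|_{L^2(\nu)}\le1$. Also $|c|\le\|u\|$ and $|c'|\le\|\dot u\|$. All estimates below are uniform in $(v,w)$.

Choose a Schwartz function $\chi$ with integral $1$ and compactly supported Fourier transform. Rescale it so that $\|\dot u\|\int|s\chi(s)|ds\le\delta/4$. Write $\chi(s)=\int_{-R}^R\tilde\chi(\omega)e^{-i\omega s}d\omega$. Then

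$$\Big|c(T)-\int c(T+s)\chi(s)\,ds\Big|\le\delta/4. \tag{11}$$

We next bound $F$. By the Cauchy–Schwarz inequality,

$$|\varphi S-\psi|^2\le(S+\epsilon)\big(|\varphi|^2S+|\psi|^2/\epsilon\big),$$

and the last factor has integral at most $2$. Put $\ell=\log^-(S+\epsilon)$, so that $\log(S+\epsilon)\le\log(1+S)-\ell$. The Poisson bound for $\log|F|$, Jensen's inequality and $P_y\le1/(\pi y)$ give

$$|F(\omega-iy)|\le Cy^{-1}\exp\big(-\tfrac12(P_y*\ell)(\omega)\big),\qquad0<y\le1.$$

For $|\omega|\le R$ we have $P_y(\omega-\omega')\ge y/(\pi(1+(|\omega'|+R)^2))$. The ratio of $1+(|\omega'|+R)^2$ to $1+\omega'^2$ tends to $1$ at infinity. By Lemma A.3, each bounded interval contributes $O(1)$ to $A=A(\epsilon)$. Hence, for small $\epsilon$,

$$|F(\omega-iy)|\le Cy^{-1}e^{-(1-\eta/2)yA},\qquad|\omega|\le R,\quad 0<y\le1. \tag{12}$$

Take $y=4\log(1+A)/(\eta A)$, which tends to zero. Then

$$I:=\int_{-T}^\infty c(T+s)e^{-ys}\chi(s)\,ds=2\pi e^{yT}\int_{-R}^RF(\omega-iy)e^{i\omega T}\tilde\chi(\omega)\,d\omega.$$

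By (12), $|I|\le Cy^{-1}(1+A)^{-2}\to0$.

Since $\log(1+s)/s$ decreases, $e^{-ys}\le(1+|s|)^{4/\eta}$ for $s\ge-A$. Dominated convergence therefore gives

$$\int|\mathbf 1_{s>-T}\,e^{-ys}-1|\,|\chi(s)|\,ds\to0.$$

So the integral in (11) tends to zero, and $|c(T)|\le\delta/2$ for small $\epsilon$. □

### A.4 Entropy Limits the Length of a Forecast

**Lemma A.5.** *For each $\kappa'\in(0,\kappa)$ there is a $\delta\in(0,1)$ such that, for all large $T$, the bound $\|u_T-Q_k\|\le\delta$ implies $\log\|k\|_2>e^{\kappa'T}$.*

*Proof.* **A symbolic process.** By (9), there is a function $\alpha$ with finitely many values, measurable for $\phi_{-b}\xi$, such that $H(\alpha\mid\xi)>bm\kappa'$. Put $\alpha_l=\alpha\circ\phi_{lb}$. The partition $\phi_{-lb}\xi$ determines $\xi$ and $\alpha_0,\dots,\alpha_{l-1}$. The chain rule gives

$$H(\alpha_0,\dots,\alpha_{n-1}\mid\xi)\ge\sum_{l<n}H(\alpha_l\mid\phi_{-lb}\xi)=nH(\alpha\mid\xi). \tag{13}$$

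Let $K$ be the number of values of $\alpha$, and put $\Phi(p)=2\sqrt p+p\log K$. This function is increasing and concave. By Fano's inequality, it bounds the entropy of a symbol given a guess that is wrong with probability at most $p$. Fix $\theta>0$ with

$$bm\kappa'+\Phi(4\theta)<H(\alpha\mid\xi). \tag{14}$$

**Reading symbols from the signal.** By observability, there are a vector $V=(u_{t_1},\dots,u_{t_J})$ and a function $\beta$ with $\mu(\beta(V)\ne\alpha)<\theta$. Approximating Borel sets by finite unions of boxes, we may assume that $\beta$ depends only on the position of its argument relative to finitely many hyperplanes. We may also take these hyperplanes to be null for the law of $V$. Choose $r>0$ so that $V$ lies within $2r$ of their union with probability less than $\theta$. Choose $\delta\in(0,1)$ with $J\delta^2<\theta r^2$.

Suppose the conclusion fails along a sequence $T\to\infty$, with kernels $k=k_T$. Put

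$$N=\lceil e^{\kappa'T}\rceil,\qquad n=\lfloor(T-\max_j|t_j|)/b\rfloor,\qquad \tilde V_l=(Q_k\circ\phi_{lb+t_j-T})_{j\le J}\quad(0\le l<n).$$

Invariance gives $\|\tilde V_l-V\circ\phi_{lb}\|^2\le J\delta^2$. By Chebyshev's inequality and the choices above, there are sets $Z_l$ with $\mu(Z_l)\le3\theta$ such that

$$x\notin Z_l,\quad |z-\tilde V_l(x)|\le r\quad\Longrightarrow\quad\beta(z)=\alpha_l(x). \tag{15}$$

**Counting on one atom.** Fix a typical atom $D$ of $\xi$, with conditional measure $\mu_D$. Its leaf is second countable, so finitely many charts from Lemma A.2 cover a set of $\mu_D$-measure at least $1-\theta$. These charts do not depend on $T$.

Each $\tilde V_l$ involves $u_t$ only for $t\le0$. By Lemma A.2 and Cauchy–Schwarz, on each chart it differs from a constant by a function holomorphic on the polydisc of radius $4$. That function is bounded by $C\|k\|_2\le Ce^N$, uniformly in $l$. Cauchy's estimate on complex lines shows that the Taylor polynomial of total degree $N$ approximates $\tilde V_l\circ\gamma$ on $[-1,1]^m$ to within $C(e/4)^N$. For large $T$ this is less than $r$.

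Guess $\alpha_l(x)$ by applying $\beta$ to this polynomial in the first chart containing $x$. Use a fixed guess outside the charts. Within a chart, the whole sequence of guesses is determined by the signs of $O(n)$ polynomials of degree at most $N$. It therefore takes $O((nN)^m)$ values. By (15) and Fano's inequality,

$$H_{\mu_D}(\alpha_0,\dots,\alpha_{n-1})\le m\log(nN)+O_D(1)+\sum_{l<n}\Phi(\mu_D(Z_l)+\theta).$$

Since $n^{-1}\log N\to b\kappa'$, we obtain

$$\limsup_{T\to\infty}\frac1n\Big[H_{\mu_D}(\alpha_0,\dots,\alpha_{n-1})-\sum_{l<n}\Phi(\mu_D(Z_l)+\theta)\Big]\le bm\kappa'.$$

**Averaging over atoms.** The expression under the limit does not involve the charts. It is measurable in $D$ and at most $\log K$. The reverse Fatou lemma, concavity of $\Phi$, and (13) give $H(\alpha\mid\xi)-\Phi(4\theta)\le bm\kappa'$. This contradicts (14). □

### A.5 Proofs of the Lower Bounds

*Proof of Theorem 4.3.* Local integrability is Lemma A.3. If $A(\epsilon)$ stays bounded, (8) is immediate. Otherwise it increases to infinity as $\epsilon\to0$. Fix $\kappa'\in(0,\kappa)$ and $\eta\in(0,1)$, and take $\delta$ from Lemma A.5. Applying that lemma to the kernel from Lemma A.4 gives

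$$\tfrac12\log(1/\epsilon)>\exp\big(\kappa'(1-\eta)A(\epsilon)\big)$$

for small $\epsilon$. Take logarithms, and let $\kappa'\to\kappa$ and $\eta\to0$. □

*Proof of Corollary 4.4.* We may assume $\tau>0$. Take $\epsilon=e^{-\tau R}$. Then $\log^-(S+\epsilon)\ge\tau|\omega|-O(1)$ for $|\omega|\le R$. Hence $A(\epsilon)\ge(\tau/\pi)\log R-O(1)$, and (8) gives the claim. □

*Proof of Theorem 4.1.* For a $2\Omega$-periodic symbol $\sigma$, the set $\{\omega:|\sigma(\omega)-i\omega|<\Omega\}$ meets each residue class modulo $2\Omega$ at most once. Its length is therefore at most $2\Omega$. By (3), the integral of $S$ outside this set is at most $\Omega^{-2}$ times the error of the rule. Markov's inequality and the infimum over rules give

$$|\{S>s\}|\le2\Omega+\frac{\mathcal E(\Delta)}{\Omega^2s}\qquad(s>0). \tag{16}$$

Since $S>0$ almost everywhere, this forces $\mathcal E(\Delta)>0$.

Write $\mathcal E(\Delta)=e^{-M(\Omega)}$. Finite differences converge, so $M(\Omega)\to\infty$. Let $S^*$ be the symmetric decreasing rearrangement of $S$. Taking $s=\mathcal E(\Delta)$ in (16) gives

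$$0<S^*(\Omega+1)\le e^{-M(\Omega)}\qquad(\Omega\ge1). \tag{17}$$

For $\epsilon<1$, the function $\log(1/\epsilon)-\log^-(s+\epsilon)$ is nondecreasing in $s$ and vanishes at $0$. The Hardy–Littlewood rearrangement inequality thus yields

$$\pi A(\epsilon)\ge\int_0^\infty\frac{\log^-(S^*(\omega)+\epsilon)}{1+\omega^2}\,d\omega. \tag{18}$$

To prove (5), take $\epsilon=e^{-M}$ with $M=M(\Omega)$, and keep only $\omega\ge\Omega+1$ in (18). With (8), this gives

$$(M-\log2)\arctan\frac1{\Omega+1}\le\Big(\frac\pi\kappa+o(1)\Big)\log M.$$

So $M/\log M\le(\pi/\kappa+o(1))\Omega$. It follows that $M\le(\pi/\kappa+o(1))\Omega\log\Omega$, which is (5).

To prove (6), take $\epsilon=\exp(-R\log^2R)$. By (17), $M$ is bounded above on compact subintervals of $[1,\infty)$. Together with (5), this shows that $\epsilon\le e^{-M(\Omega)}$ for all $\Omega\in[\pi,R]$ once $R$ is large. Then (17), (18) and (8) give

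$$\int_\pi^R\frac{M(\Omega)-\log2}{1+(\Omega+1)^2}\,d\Omega\le\Big(\frac\pi\kappa+o(1)\Big)\log R.$$

Replacing the integrand by $M(\Omega)/\Omega^2$ changes the integral by $O(1)$, because $M(\Omega)=O(\Omega\log\Omega)$. Substituting $s=\pi/\Omega$ gives (6). □

## B Attainment and Extremal Attractors

### B.1 Splines of Growing Degree

*Proof of Theorem 4.2(a).* Put $\omega_l=\omega+2l\Omega$. The bounded spline of odd degree $p$ that interpolates $e^{i\omega t}$ on $\Delta\mathbb Z$ is (Schoenberg, 1973)

$$\frac{\sum_l\omega_l^{-p-1}e^{i\omega_lt}}{\sum_l\omega_l^{-p-1}}.$$

Its derivative at $t=0$ is the symbol $\sigma(\omega)$. For $|\omega|\le\Omega$ and $l\ne0$, we have $|\omega_l|\ge(2|l|-1)\Omega$. Thus, uniformly in $p\ge3$,

$$|\sigma(\omega)-i\omega|\le\sum_{l\ne0}2|l|\Omega\,|\omega/\omega_l|^{p+1}\le C\Omega\,(|\omega|/\Omega)^{p+1}.$$

For $|\omega|>\Omega$, periodicity gives $|\sigma(\omega)-i\omega|\le C|\omega|$. Let $0<\tau<\tau_0$. Using $x\le e^{x-1}$ and $2(p+1)\ge\tau\Omega$, we get, for all $\omega$,

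$$|\sigma(\omega)-i\omega|^2\le C(\Omega^2+\omega^2)e^{-\tau(\Omega-|\omega|)}.$$

The Fourier symbol satisfies the same bound. Integrate against $\nu$ and let $\tau\to\tau_0$. □

### B.2 A Family of Attractors

For $n\ge3$, let $B\in GL_n(\mathbb Z)$ be the companion matrix of $z^{n-1}(z-3)-1$. By Rouché's theorem, $n-1$ of its eigenvalues lie in the open unit disc, and these satisfy $|z|^{n-1}>1/4$. The remaining eigenvalue is $e^\lambda>3$. Put $\lambda'=(\log4)/(n-1)<\lambda$. Then

$$\|B^j\|\le Ce^{\lambda j},\qquad\|B^{-j}\|\le Ce^{\lambda'j}\qquad(j\ge0).$$

Let $\mathcal M$ be the quotient of $\mathbb T^n\times\mathbb R$ by $(x,s+1)\sim(Bx,s)$, with the flow $s\mapsto s+t$. Volume is ergodic for this flow. Its entropy is $\lambda$, which is also its only positive exponent.

Call a function $\rho(t)=\int g(\omega)e^{-i\omega t}d\omega$ a *profile* if it is holomorphic in a horizontal strip around $\mathbb R$ and, for some $c>0$, satisfies

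$$|\rho(t+iy)|\le C\exp\big(-c(e^{-\lambda t}+e^{\lambda't})\big) \tag{19}$$

there. For a profile $\rho$ and $1\le k\le n$, set

$$v_{\rho,k}(x,s)=\sum_{j\in\mathbb Z}\rho(s-j)\,e^{2\pi i(B^jx)_k}.$$

This function is well defined on $\mathcal M$. By (19), the series converges locally uniformly for small imaginary parts of $x$ and $s$, so it is analytic.

The characters in the series are distinct, because $B$ is hyperbolic. The autocorrelation of $v_{\rho,k}$ is therefore $\int\rho(s+t)\overline{\rho(s)}\,ds$. Viewed as an $\mathbb R^2$-valued observable, it has absolutely continuous spectrum with density

$$\pi\big(|g(\omega)|^2+|g(-\omega)|^2\big). \tag{20}$$

Two profiles $\rho_0,\rho_1$ define a map

$$\iota=\big(e^{2\pi is},(v_{\rho_0,k})_{k\le n},(v_{\rho_1,k})_{k\le n}\big):\mathcal M\to\mathbb C^{2n+1}.$$

For any $K\ge\lambda$ and all large $\beta$, this map is an embedding when

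$$\rho_l(t)=\exp\big(-\beta\cosh K(t-l/2)\big),\qquad l=0,1. \tag{21}$$

Indeed, the first coordinate determines $s$ modulo $1$. As $\beta\to\infty$, the ratio $v_{\rho_l,k}(\cdot,s)/\rho_l(s)$ tends to $e^{2\pi ix_k}$ in $C^1(\mathbb T^n)$, uniformly for $|s-l/2|\le1/4$. So every torus fibre is embedded, and $\iota$ is an injective immersion.

Whenever $\iota$ is an embedding, let $V$ be the transported vector field on $\iota(\mathcal M)$. Let $\Pi$ be the analytic nearest-point projection from a tubular neighbourhood, and put

$$f(y)=V(\Pi y)+\Pi y-y.$$

Along this flow, the distance to $\iota(\mathcal M)$ decays as $e^{-t}$. Thus $\iota(\mathcal M)$ is a hyperbolic attractor, and the image of volume is an SRB measure with $\kappa=\lambda_1=\lambda$. For $u(y)=y$, the spectral measure consists of atoms at $\pm2\pi$ and a sum of densities of the form (20).

*Proof of Theorem 4.2(b).* Use (21) with $K=\lambda$. Shifting the contour in the Fourier integral gives $|g_l(\omega)|\le C_we^{-w|\omega|}$ for every $w<\pi/(2\lambda)$. By (20), part (a) applies with $\tau_0=\pi/\lambda$. It supplies the reverse of inequality (6). □

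### B.3 Exceptional Sampling Steps

Write $\theta^\pm=\max\{\pm\theta,0\}$.

**Lemma B.1.** *For $\eta\in(0,1)$ there are an entire function $G$ and positive constants $C$, $L$ and $T_0<2(1+\eta)/\pi$ with the following properties. We have $G(z)=1+O(z^2)$ near zero, $|G(\omega)|\le e^{-(1-\eta)}$ for real $|\omega|\ge1$, and*

$$\log|G(\omega+i\theta)|\le\min\{C\theta^2,\ T_0\theta^++L\theta^-\}. \tag{22}$$

*Proof.* Choose a smooth even function $\Psi$ that is positive away from $0$ and equals $1$ outside $(-1,1)$, with

$$\Psi(0)=0,\qquad\Psi''(0)>0,\qquad\int_{\mathbb R}\Psi(\omega)\,\omega^{-2}d\omega<2(1+\eta).$$

Write $1-\Psi(\omega)=\int_0^\infty r(t)\cos\omega t\,dt$, with $r$ real, rapidly decreasing and supported on $[0,\infty)$. The signed measure $\zeta=e^{-1}\sum_{j\ge0}r^{*j}/j!$ is supported on $[0,\infty)$ and has mass $1$ and finite absolute moments. Its transform $\hat\zeta(\omega)=\int e^{i\omega t}d\zeta$ has modulus $e^{-\Psi}$. Since $\int_{\mathbb R}(1-\cos\omega t)\,\omega^{-2}d\omega=\pi t$, its mean is

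$$\int_0^\infty t\,r(t)\,dt=\frac1\pi\int_{\mathbb R}\Psi(\omega)\,\omega^{-2}d\omega.$$

Let $\zeta_L$ be the restriction of $\zeta$ to $[0,L]$, normalized to mass $1$, and let $T_0$ be its mean. As $L\to\infty$, $\hat\zeta_L\to\hat\zeta$ uniformly on $\mathbb R$, together with two derivatives. For large $L$, the even function $|\hat\zeta_L|$ therefore has a nondegenerate maximum $1$ at zero. It is bounded away from $1$ outside each neighbourhood of zero, and is at most $e^{-(1-\eta)}$ for $|\omega|\ge1$. Also $0<T_0<2(1+\eta)/\pi$.

Put $G(z)=e^{-iT_0z}\hat\zeta_L(z)$. This is the transform of a measure on $[-T_0,L]$, and $|G|\le1$ on $\mathbb R$. The Phragmén–Lindelöf principle gives the linear bound in (22).

Near zero, $\log G(z)=-cz^2+O(z^3)$ with $c>0$, which gives the quadratic bound there. For $\omega$ away from zero and small $|\theta|$, we have $|G|\le1$, because $G'$ is bounded on horizontal strips. For the remaining $\theta$, the linear bound implies the quadratic one. □

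*Proof of Theorem 4.2(c).* Fix $0<\eta<1/6$ and take $G$ from Lemma B.1. Choose the dimension $n$ so large that $\lambda'\le\lambda T_0/L$. Put $K=\lambda/\eta$, $w=\pi/(8K)$, and

$$\Gamma(\theta)=(\theta^+/\lambda+\theta^-/\lambda')\log(1+|\theta|).$$

**A space of profiles.** Let $\mathcal N$ be the linear space of entire functions $g$ such that, for some $C$,

$$|g(\omega+i\theta)|\le C\exp\big(-2w|\omega|+\eta\Gamma(\theta)+C|\theta|\big).$$

Let $\mathcal X$ be its closure in the Banach space of entire functions with norm

$$\|g\|_{\mathcal X}=\sup_{\omega,\theta}|g(\omega+i\theta)|\,e^{w|\omega|-\Gamma(\theta)}.$$

For $g\in\mathcal X$ and $|y|\le w/2$, a contour shift gives

$$|\rho(t+iy)|\le C\|g\|_{\mathcal X}\inf_\theta e^{\Gamma(\theta)+\theta t}.$$

For large negative $t$, choose $\theta=e^{\lambda|t|-1}-1$. For large positive $t$, choose $\theta=1-e^{\lambda't-1}$. This proves (19), with constant $C\|g\|_{\mathcal X}$. Hence $\iota$ depends continuously on $(g_0,g_1)\in\mathcal X^2$ in the $C^1$ topology, and the pairs that give embeddings form an open set.

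This set is nonempty, because the transforms of the profiles (21) belong to $\mathcal N$. To see this, shift the time contour by $\pm2iw$ and use

$$\int e^{-c\cosh Kt+|\theta t|}dt\le C\exp\big(K^{-1}|\theta|\log(1+|\theta|)+C|\theta|\big).$$

**Suppressing one spectral tail.** For large $\Omega$, put

$$N=\Big\lfloor\frac{1-3\eta}{\lambda T_0}\,\Omega\log\Omega\Big\rfloor,\qquad G_\Omega(z)=G(z/\Omega)^N.$$

Since $N/\Omega^2\to0$, we have $G_\Omega\to1$ locally uniformly. Apply the quadratic bound in (22) for $|\theta|\le\Omega/\log^2\Omega$, and the linear bound otherwise. For large $\Omega$ this gives

$$\log|G_\Omega(\omega+i\theta)|\le|\theta|+(1-2\eta)\Gamma(\theta).$$

Let $g\in\mathcal N$. The linear bound in (22) shows that $gG_\Omega\in\mathcal N$. Moreover, uniformly in large $\Omega$,

$$|gG_\Omega-g|\,e^{w|\omega|-\Gamma(\theta)}\le C\exp\big(-w|\omega|-\eta\Gamma(\theta)+C|\theta|\big).$$

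The right side vanishes at infinity, so $gG_\Omega\to g$ in $\mathcal X$.

On the real axis, $|G_\Omega(\omega)|\le e^{-(1-\eta)N}$ for $|\omega|\ge\Omega$. Since $(1-\eta)(1-3\eta)/(1+\eta)>1-5\eta$, the function $\tilde g=gG_\Omega$ satisfies

$$\int_{|\omega|\ge\Omega}\omega^2|\tilde g(\omega)|^2d\omega<\exp\Big(-(1-5\eta)\frac\pi\lambda\,\Omega\log\Omega\Big) \tag{23}$$

for all large $\Omega$.

**Infinitely many steps.** For each integer $j\ge2$, consider the pairs in $\mathcal X^2$ whose two members satisfy (23) at a common $\Omega\ge j$. This set is open, and the previous step shows that it is dense. By Baire's theorem, some pair that gives an embedding belongs to all these sets.

For the resulting flow, Fourier differentiation has error at most $4\int_{|\omega|\ge\Omega}\omega^2d\nu$. By (20) and (23), along a sequence $\Omega=\pi/\Delta\to\infty$,

$$\log\frac1{\mathcal E(\Delta)}\ge(1-6\eta)\frac{\pi^2}{\lambda\Delta}\log\frac1\Delta.$$

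Since $\eta$ can be arbitrarily small, the claim follows. □

**Remark B.2.** The proof of Theorem 4.2(b) is unchanged if $B$ is replaced by a direct sum of $k$ copies of itself. The entropy becomes $k\lambda$, while $\tau_0=\pi/\lambda$ stays the same. So Theorem 4.1, Theorem 4.3 and Corollary 4.4 would be false with $h_\mu$ in place of $\kappa$.
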